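# WHAT GRADIENT DESCENT CANNOT SEE: A LEAP FOR EVERY TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A training algorithm that is equivariant under a group learns a target only if it learns the target's whole orbit. For functions of a few coordinates, the statistical query cost of that task is given by the leap, which a greedy closure computes. We show that a greedy closure gives the cost for every target and every compact group. Starting from the whole group, it keeps a relabeling only if short products of the relabelings kept so far can spread its effect on the target over about $M$ orthogonal directions. We call what survives the *blind set*. A query budget of about $M$ locates the hidden relabeling up to the blind set, and a somewhat smaller budget detects no member of that set. The two budgets differ by a factor polynomial in $\log M$ and the metric entropy of the orbit. No hypothesis on arity, sparsity or Fourier coefficients is needed. In particular, we characterize the Boolean queries whose orbit is learnable from polynomially many correlational queries, and show that every failure is witnessed by $O(n\log n)$ permutations that hide one another.

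## 1 INTRODUCTION

Gradient descent on a fully connected network with i.i.d. initial weights treats all input coordinates alike. If it learns a function $f$, it learns every relabeling of $f$ (Abbe & Boix-Adserà, 2022). Its limits are therefore studied through the orbit of $f$, in the statistical query model of Kearns (1998).

When $f$ reads few coordinates, this problem has a satisfying solution. One repeatedly collects the Fourier sets that add at most $\ell$ coordinates to those already found. The least $\ell$ at which this closure reaches everything is the *leap*, and the cost of learning is about $n^{\ell}$ (Abbe et al., 2022; 2023; Joshi et al., 2024). Anonymous (2027) extends the characterization to logarithmic arity and proves that it fails beyond. Open Problem 1.5 of that paper asks what replaces it, already for sparse functions with large coefficients.

A general target has no short list of coordinates or Fourier sets to close up. We run the closure on the group instead. At each round we ask which *relabelings* of the target a learner could still fail to notice.

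### 1.1 Our Results

A compact group $G$ acts orthogonally on a Hilbert space containing a unit vector $f$. The learner knows $f$, faces $gf$ for a hidden $g\in G$, and pays $\tau^{-2}$ for a correlation of tolerance $\tau$. The parameter $L$ is $\ln|G|$ for a finite group, and a metric entropy in general (Definition 2.1).

For a vector $v$ and a set $W\subseteq G$, let
$$\alpha(v;W)=\inf_{\pi}\ \sup_{\|\psi\|\le1}\ \mathbb E_{w\sim\pi}\langle\psi,wv\rangle^2,$$
where $\pi$ ranges over distributions on $W$. For a parity, $1/\alpha$ is exactly its number of placements under $W$. Write $S^k$ for the products of at most $k$ elements of $S\cup S^{-1}$. At level $M$, the closure is
$$S_0=G,\qquad S_{i+1}=\{s\in G:\ \alpha(sf-f;\,S_i^{4L})\le 1/M\}. \tag{1}$$
The *blind set* is $B_M=S_{4L}$, and its radius is $r(M)=\max_{s\in B_M}\|sf-f\|$.

**Theorem 1.1** (restated as Theorems 5.1 and 5.2)**.** *For every compact group, every target and every $M\ge1$:*

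1. *A learner of cost $O(L^8M\log(LM))$ confines $g$ to at most $2L$ translates of $B_M^2$. At a further cost of $O(L/\varepsilon^4)$ it reaches error $2r(M)+\varepsilon$.*
2. *No learner of cost at most $cM/L^{36}$ reaches error below $r(M)/2$ with probability $2/3$ on every target. Here $c>0$ is absolute.*

For finite $G$, the *orbit leap* $\Lambda_\varepsilon(f)$ is the least integer $M\ge1$ with $r(M)\le\varepsilon$. Both bounds are linear in it up to a logarithm. For a fixed junta it is $\Theta(n^{\mathrm{Leap}})$ (Proposition 4.4).

**Corollary 1.2** (restated as Corollary 5.3)**.** *The orbit of an arbitrary Boolean query $(f_n)$ is learnable from $\mathrm{poly}(n,1/\varepsilon)$ correlational queries of inverse-polynomial tolerance if and only if $\Lambda_\varepsilon(f_n)\le\mathrm{poly}(n,1/\varepsilon)$.*

This settles the query-complexity form of the open problem above, with its hypotheses on leap, sparsity and coefficients removed. Theorem 1.1 applies equally to Lipschitz targets on Gaussian space under rotations. Its lower bound holds for noisy gradient descent on any equivariant architecture (Corollary 5.4).

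The hard query of Anonymous (2027) is built from transpositions, each of which changes a secret that the others randomize. Every hard query has a witness of this kind.

**Corollary 1.3** (restated as Corollary 5.5)**.** *Let $G$ be finite. Up to the losses in Theorem 1.1 and further powers of $L$, learning $f$ costs $M$ exactly when there are $O(\log|G|)$ relabelings with two properties. One of them moves $f$ by more than the allowed error. Each of their differences $tf-f$ has $\alpha\le1/M$ under products of $O(\log^3|G|)$ of them.*

These results count queries, and do not bound running time. The powers of $L$ are crude, so Theorem 1.1 determines a polynomial exponent only up to an additive constant.

### 1.2 Our Techniques

Call a prior on $G$ *flat* if every query has small variance under it. It is standard that flat priors obstruct learning and that a learner makes progress in their absence. The work lies in matching flat priors, which can be unstructured, with the single set $B_M$.

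In one direction, we show that two samples of a flat prior usually differ by an element of $B_M$. We repeatedly discard the differences that some query detects. A round discards little probability, yet it shrinks the ball generated by the remaining differences by a constant factor. So there are only $O(L)$ rounds.

The converse is harder. Equation (1) says that a query barely changes along a typical step $g\to gs$, provided the prior varies slowly under short words. A query can still take different values on two sides of a bottleneck, and cutting at the bottleneck destroys the slow variation. We need a prior that is both slowly varying and an expander. The square of a suitably extremal Dirichlet eigenfunction has conductance $\beta$. An entropy argument makes the random walk slowly varying outside an event of probability about $\beta$, which would be just too large. The eigenfunction equation and the Cauchy–Schwarz inequality square this error. The rough part of the prior then has mass about $\beta^2$ and can be pruned.

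### 1.3 Other Related Work

**Leaps and Symmetry.** Joshi et al. (2024) determine the query complexity of fixed juntas. Latourelle-Vigeant & Misiakiewicz (2026) treat spherical multi-index models through chains of subspaces. They announce a follow-up on compact groups, which we have not seen. When $W$ is a group, $\alpha(v;W)$ is the alignment of Abbe & Boix-Adserà (2022). Those authors use it to characterize *weak* learning by fully connected networks and to give necessary conditions for learning juntas. Theorem 1.1 shows that alignment also characterizes *strong* learning, once it is applied to differences, taken over short words, and iterated.

**General Characterizations.** Statistical query dimensions characterize weak learning (Blum et al., 1994) and strong learning (Simon, 2007; Szörényi, 2009; Feldman, 2012; 2017) of arbitrary classes. The strong dimensions optimize over all reference functions, subfamilies or priors. They apply to orbits, but give no closure process and do not identify the relabelings responsible for hardness. A nearly orthogonal family witnessing cost $M$ has $M^{\Omega(1)}$ members, whereas the witness of Corollary 1.3 has $O(\log|G|)$. Our passages between flat priors and learners follow this literature. The new steps are Propositions B.1 and B.3.

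**Borrowed Tools.** Our weights on word balls are those of the exponential mechanism (McSherry & Talwar, 2007). Lemma A.2 is a doubling argument in the manner of Babai & Szemerédi (1984). Entropy increments control translates of a random walk in Erschler & Karlsson (2010), Benjamini et al. (2015) and Ozawa (2018). We also use ideas from the spectral profile (Goel et al., 2006), expander pruning (Saranurak & Wang, 2019) and Cheeger's inequality (Lawler & Sokal, 1988). We prove each in the form we need.

### 1.4 Open Problems

**Open Problem 1.4** (Are products necessary?)**.** Does Theorem 1.1 remain true, with polynomial losses, if $S_i^{4L}$ is replaced by $S_i$ in Eq. (1) and the closure is run to its limit?

**Open Problem 1.5** (Running time)**.** Which efficiently computable queries of polynomial orbit leap are learnable in polynomial time? For general classes, query complexity and time differ unless $\mathsf{RP}=\mathsf{NP}$ (Feldman & Kanade, 2012).

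## 2 PRELIMINARIES

### 2.1 Groups, Words, and Priors

Throughout, $G$ is a compact metrizable group, and $|A|$ is the Haar probability of $A\subseteq G$. It acts by orthogonal maps on a real Hilbert space $\mathcal H$, with each map $g\mapsto gv$ continuous. The *target* $f\in\mathcal H$ has norm one. The main example is the symmetric group permuting the inputs of a function $f:\{-1,1\}^n\to\{-1,1\}$, under the uniform distribution.

For closed $S\subseteq G$, the set $S^k$ is closed, symmetric and contains the identity. The word length $|g|_S$ is the least $k$ with $g\in S^k$, or $\infty$ if there is none.

A *prior* is a Borel probability measure on $G$. We identify it with its Haar density when it has one. For independent $x\sim\nu$ and $y\sim\pi$, the law of $xy$ is $\nu*\pi$. For fixed $w$, the law of $xw$ is $\nu w$. Total variation distance is written $\mathrm{TV}$. Implied constants are absolute, except in Proposition 4.4.

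### 2.2 The Size Parameter

**Definition 2.1** (Admissible size)**.** Given $M\ge1$, an integer $L\ge10$ is *admissible* when
$$U=\{u\in G:\|uf-f\|\le L^{-8}M^{-1/2}\}\quad\text{satisfies}\quad |U|\ge e^{-L}.$$

We fix $M$ and an admissible $L$. For finite $G$ we always take $L=\max(10,\lceil\ln \#G\rceil)$, where $\#G$ is the order of the group. This is $O(n\log n)$ for permutations.

For the orthogonal group and a $K$-Lipschitz target on Gaussian space, with $K\ge1$, some $L=O(n^2\log(2nKM))$ is admissible. Indeed $\|uf-f\|\le K\sqrt n\,\|u-I\|_{\rm op}$, and an operator-norm ball of radius $\delta\le1$ has Haar measure at least $(\delta/3)^{n^2}$.

## 3 THE LEARNING MODEL

**Definition 3.1** (Queries and cost)**.** A *query* is a pair $(\psi,\tau)$ with $\|\psi\|\le1$ and $0<\tau\le1$. Against the hidden relabeling $g$, any answer within $\tau$ of $\langle\psi,gf\rangle$ is legal. A learner asks queries adaptively and outputs $h\in\mathcal H$. Its *error* is $\|h-gf\|$. Its *cost* is the supremum, over all runs, of the sum of $\tau^{-2}$ over its queries.

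With $q$ queries of one tolerance, the cost is the usual $q/\tau^2$. For Boolean targets, queries with values in $[-1,1]$ give a polynomially equivalent model, as the proof of Corollary 5.3 shows.

**Definition 3.2** (Flat prior)**.** A prior $\nu$ is *$\lambda$-flat* when $\mathrm{Var}_{g\sim\nu}\langle\psi,gf\rangle\le\lambda$ for every $\psi$ with $\|\psi\|\le1$.

## 4 THE BLIND SET

**Definition 4.1** (Alignment)**.** For a prior $\pi$, put $\alpha(v;\pi)=\sup_{\|\psi\|\le1}\mathbb E_{w\sim\pi}\langle\psi,wv\rangle^2$. For a closed set $W$, let $\alpha(v;W)$ be the infimum over priors supported on $W$.

**Definition 4.2** (Blind set)**.** The sets $S_i$ are given by Eq. (1). We put $B_M=S_{4L}$ and $r(M)=\max_{s\in B_M}\|sf-f\|$. A closed set $S$ is *$(k,\lambda)$-self-hiding* when $\alpha(sf-f;S^k)\le\lambda$ for every $s\in S$.

The sets $S_i$ are closed, decrease with $i$ and with $M$, and contain $U$. They also contain every $(4L,1/M)$-self-hiding set (Section A.1).

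**Example 4.3.** Let $W$ be a set of permutations, and let $P$ be the number of images of $T\subseteq[n]$ under $W$. The parity $\chi_T$ has $\alpha(\chi_T;W)=1/P$, and every $v$ satisfies
$$\alpha(v;W)\ge\widehat v(T)^2/P. \tag{2}$$
For the lower bounds, sum $\langle\chi_{T'},wv\rangle^2$ over the images $T'$. For the upper bound, make $wT$ uniform among them.

In the multiplexer query of Anonymous (2027, Theorem 1.3), take the group generated by the $k$ transpositions of data pairs. Each difference $sf-f$ involves at most eight parities, with $2^k$ placements each. So this group is $(1,O(2^{-k}))$-self-hiding.

**Proposition 4.4** (The leap is a special case, proved in Section B)**.** *Fix a nonconstant Boolean function of $a$ coordinates with leap $\ell$, and view it as a function $f_n$ of $n$ coordinates. For every small enough fixed $\varepsilon>0$, we have $\Lambda_\varepsilon(f_n)=\Theta(n^\ell)$, with constants depending on the function.*

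**Example 4.5.** The blind set need not be a subgroup. Let $p$ be a large prime. Let $j\in\mathbb Z_p$ act on $\mathbb R^2\oplus\ell^2(\mathbb Z_p)$ by rotation through $2\pi j/p$ and by translation, and let $f=(e_1,\delta_0)/\sqrt2$. The interval $\{|j|\le J\}$ is $(1,O(J^2/p^2+1/J))$-self-hiding under its uniform distribution. So for $M$ a small multiple of $p^{2/3}$, the blind set contains all $|j|\le p^{2/3}$. It omits $j=(p-1)/2$, whose effect is visible in the plane.

## 5 SOUNDNESS, COMPLETENESS, AND THEIR CONSEQUENCES

A learner can rule out what the closure discards.

**Theorem 5.1** (Soundness, proved in Section B)**.** *A deterministic learner of cost $O(L^8M\log(LM))$ outputs, for every $g$ and every legal oracle, a list of at most $2L$ elements, one of which, $x$, satisfies $g\in xB_M^2$. For any $\varepsilon\in(0,1]$, at a further cost of $32L/\varepsilon^4$ it outputs a member of the orbit with error at most $2r(M)+\varepsilon$.*

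Conversely, one hard prior is nearly invariant under everything the closure keeps.

**Theorem 5.2** (Completeness, proved in Section B)**.** *There is an $O(L^{36}/M)$-flat prior $\nu$ with $\mathrm{TV}(\nu s,\nu)\le1/20$ for all $s\in B_M$. There are also an absolute $c>0$ and a legal oracle such that, for $g\sim\nu$, every randomized learner of cost at most $cM/L^{36}$ has the following two properties.*

1. *For each $s\in B_M$, its runs on $gf$ and $gsf$ with the same coins coincide with probability at least $3/4$.*
2. *Its error is at least $r(M)/2$ with probability at least $3/8$.*

**Corollary 5.3** (All Boolean queries)**.** *For any functions $f_n:\{-1,1\}^n\to\{-1,1\}$, the following are equivalent.*

1. *The orbit of $f_n$ under permutations is learnable to classification error $\varepsilon$ from $\mathrm{poly}(n,1/\varepsilon)$ queries with values in $[-1,1]$ and tolerance $1/\mathrm{poly}(n,1/\varepsilon)$.*
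2. $\Lambda_\varepsilon(f_n)\le\mathrm{poly}(n,1/\varepsilon)$.

For gradient descent we use the model of Abbe & Boix-Adserà (2022). Here $\mathcal H=L^2(D)$ for a $G$-invariant input distribution $D$. On a target $y$, a network $N_\theta$ is updated by
$$\theta\leftarrow\theta+\gamma\,\mathbb E_x[(y(x)-N_\theta(x))\Psi_\theta(x)]+\mathcal N(0,\sigma^2I),$$
where $\Psi_\theta(x)$ is $\nabla_\theta N_\theta(x)$ clipped to norm $\rho$. Training is *equivariant* when its output on $gf$ has the law of $g$ applied to its output on $f$.

**Corollary 5.4** (Gradient descent)**.** *Suppose equivariant training runs on $f$ for $T$ steps, with $T\gamma^2\rho^2/\sigma^2\le c'M/L^{36}$ for a small absolute $c'>0$. Then its error is at least $r(M)/2$ with probability at least $3/8$.*

**Corollary 5.5** (The structure of hardness)**.**

1. *If $k\ge16L^2$ and $M\ge3k^2$, then $B_M^k\subseteq B_{M/(3k^2)}$, both defined with the same $L$.*
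2. *If $G$ is finite, some $(64L^3,1/M)$-self-hiding set of at most $4L$ elements contains an $s$ with $\|sf-f\|=r(M)$. Conversely, if $s$ lies in any $(64L^3,1/M)$-self-hiding set, then reaching error below $\|sf-f\|/2$ costs $M/L^{O(1)}$.*

By the first part, the relabelings that are blind at a super-polynomial level are closed under products of polynomial length.

## AI USE STATEMENT

This paper, including its proofs, was written by Claude (Anthropic). The proofs have not been refereed or machine-checked.

## REPRODUCIBILITY STATEMENT

There are no experiments. Sections A and B prove all theorems, propositions and corollaries from textbook facts of analysis and probability.

## A BACKGROUND ON ALIGNMENT AND ON WORD BALLS

### A.1 Alignment

Four facts follow from Definition 4.1.

- The map $v\mapsto\alpha(v;\pi)^{1/2}$ is a seminorm bounded by $\|v\|$.
- If $\pi\le C\pi'$, then $\alpha(v;\pi)\le C\alpha(v;\pi')$.
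- For $a\in G$, we have $\alpha(av;\pi)=\alpha(v;\pi a)$.
- For every prior $\nu$, we have $\alpha(v;\nu*\pi)\le\alpha(v;\pi)$, because $\langle\psi,xwv\rangle=\langle x^{-1}\psi,wv\rangle$.

By the first fact, $\alpha(\cdot\,;W)^{1/2}$ is $1$-Lipschitz and vanishes at zero. So each $S_i$ is closed and contains $U$. The right side of Eq. (1) grows with $S_i$ and shrinks as $M$ grows. Induction on $i$ gives the other claims following Definition 4.2.

### A.2 Word Balls

Call a closed set $S$ *large* when $|S|\ge e^{-L}$. For large $S$ and an integer $t\ge1$, let $p_{S,t}$ be the probability density proportional to $e^{-|g|_S/t}$.

**Lemma A.1.** *The density $p=p_{S,t}$ is invariant under inversion and is at most $e^{L+1}$. Both $p(gw)$ and $p(wg)$ are at most $e^{|w|_S/t}p(g)$ when $|w|_S<\infty$. The set $S^{2Lt}$ has $p$-measure at least $0.99$.*

*Proof.* The normalizing constant is at least $e^{-1}|S|\ge e^{-L-1}$. So the complement of $S^{2Lt}$ has measure at most $e^{-2L}e^{L+1}\le0.01$. The rest follows from the symmetry and subadditivity of word length. □

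A pair $S'\subseteq S$ of large sets is a *jump* when $S\not\subseteq(S')^{4L}$.

**Lemma A.2** (Few jumps)**.** *In a nested sequence of large sets, fewer than $4L$ consecutive pairs are jumps.*

*Proof.* The quantity $Z(S)=\int e^{-|g|_S}dg$ is monotone in $S$ and lies in $[e^{-L-1},1]$. At a jump, take $s\in S\setminus(S')^{4L}$ and put $K=(S')^{2L}$. Then $K$ and $sK$ are disjoint, so
$$Z(S)\ge(1+e^{-1})\int_Ke^{-|g|_{S'}}dg\ge0.99(1+e^{-1})Z(S')\ge\tfrac43Z(S').$$
The number of jumps is therefore at most $(L+1)/\ln(4/3)<4L$. □

**Lemma A.3** (One prior hides all short words)**.** *Let $S$ be large and $(k,\lambda)$-self-hiding. There is a prior $\pi$ on $S^{4Lk}$ with $\alpha(wf-f;\pi)\le3k^2\lambda$ for every $w\in S^k$. In particular $S^k$ is $(4L,3k^2\lambda)$-self-hiding.*

*Proof.* Put $p=p_{S,2k}$, and let $\pi$ be $p$ conditioned on $S^{4Lk}$. For $a,b\in S^k$, Lemma A.1 gives $p(ga^{-1})\le e\,p(gb^{-1})$. Averaging over $b$ shows that $pa\le e\,(p*\pi')$ for every prior $\pi'$ on $S^k$. Hence, for $s\in S$,
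$$\alpha(a(sf-f);p)\le e\,\alpha(sf-f;S^k)\le e\lambda.$$
For $w\in S^k$, the vector $wf-f$ telescopes into at most $k$ terms $\pm a(sf-f)$ with $a\in S^k$ and $s\in S$. An inverse letter is handled by $s^{-1}f-f=-s^{-1}(sf-f)$. So $\alpha(wf-f;p)\le ek^2\lambda$. Conditioning multiplies this by at most $1/0.99$, and $e/0.99<3$. □

## B PROOFS

We first show that flat priors are concentrated on translates of the blind set.

**Proposition B.1.** *Let $\lambda=1/(4\cdot10^6L^7M)$. If $x$ and $y$ are independent samples of a $\lambda$-flat prior, then $x^{-1}y\in B_M$ with probability at least $1/2$.*

*Proof.* Let $\mu$ be the law of $x^{-1}y$, which is invariant under inversion.

*An average step is invisible.* For every probability density $p$ and every $\psi$ with $\|\psi\|\le1$,
$$\mathbb E_{t\sim\mu}\int\min(p(g),p(gt))\,\langle\psi,g(tf-f)\rangle^2dg\le4\lambda. \tag{3}$$
To see this, substitute $t=x^{-1}y$ and $g=ax$. Let $Z_a(x)$ be $\langle a^{-1}\psi,xf\rangle$ minus its mean, so that $\mathbb E Z_a(x)^2\le\lambda$. The integrand becomes
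$$\min(p(ax),p(ay))\,(Z_a(y)-Z_a(x))^2\le2p(ax)Z_a(y)^2+2p(ay)Z_a(x)^2.$$
By independence of $x$ and $y$, each term has expected integral over $a$ at most $2\lambda$.

*One round of discarding.* Put $k=8L^2$, $\lambda_1=1/(3k^2M)$ and $\delta=\sqrt{\lambda_1}/(10L)$. Note that $\delta\ge L^{-8}M^{-1/2}$. Let $S\supseteq U$ be closed and symmetric, and suppose it is not $(k,\lambda_1)$-self-hiding. The density $p=p_{S,4L}$ gives $S^k$ measure at least $0.99$. So there are $s\in S$ and a unit vector $\psi$ with $d(s)^2>\lambda_1/2$, where
$$d(t)=\big(\mathbb E_{g\sim p}\langle\psi,g(tf-f)\rangle^2\big)^{1/2}.$$
Let $S'=\{t\in S:d(t)\le\delta,\ d(t^{-1})\le\delta\}$. This set is closed and symmetric. It contains $U$, since $d(t)\le\|tf-f\|$.

*The round is a jump.* Let $t_1,\dots,t_j\in S'$ with $j\le4L$. For $g\sim p$, each $gt_1\cdots t_{i-1}$ has density at most $e\,p$. Telescoping gives
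$$d(t_1\cdots t_j)\le\sqrt e\cdot4L\delta<\sqrt{\lambda_1/2}.$$
Hence $s\notin(S')^{4L}$.

*The round discards little.* For $t\in S$ we have $p(g)\le2\min(p(g),p(gt))$. So Eq. (3) gives $\mathbb E_\mu[1_S\,d^2]\le8\lambda$. By Markov's inequality and symmetry,
$$\mu(S\setminus S')\le16\lambda/\delta^2=1600L^2\lambda/\lambda_1.$$

*Conclusion.* Start from $S=G$ and replace $S$ by $S'$ while possible. By Lemma A.2 there are fewer than $4L$ rounds. The total mass discarded is at most $6400L^3\lambda/\lambda_1<1/2$. The final $S$ is $(k,\lambda_1)$-self-hiding. By Lemma A.3, $S^k$ is $(4L,1/M)$-self-hiding, so $S\subseteq S^k\subseteq B_M$. □

*Proof of Theorem 5.1.* Take $\lambda$ from Proposition B.1 and put $\ell=\ln(16/\lambda)$. Since $L\ge10$, every $u\in U$ has $\|uf-f\|\le\sqrt\lambda/10$. The learner keeps a set $V$, initially $G$. While $|V|\ge e^{-L}$, it takes the uniform prior $\nu$ on $V$ and performs one of two steps.

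*If $\nu$ is $\lambda$-flat.* Proposition B.1 gives an $x$ with $\nu(xB_M)\ge1/2$. The learner adds $x$ to its list and deletes $xB_M$ from $V$. This happens at most $1+L/\ln2\le2L$ times.

*If $\nu$ is not $\lambda$-flat.* Choose a unit $\psi$ for which $F(y)=\langle\psi,yf\rangle$ has variance above $\lambda$, and let $m$ be a median of $F$. Some $t\in[\sqrt\lambda/2,2]$ satisfies $t^2\nu(|F-m|\ge t)\ge\lambda/(2\ell)$. Otherwise
$$\mathbb E_\nu(F-m)^2\le\frac\lambda4+\int_{\sqrt\lambda/2}^2\frac{\lambda}{\ell t}\,dt=\frac{3\lambda}4.$$
After changing the sign of $\psi$ if necessary, the set $\{F\ge m+t\}$ has measure at least $\kappa=\lambda/(4\ell t^2)$. The set $\{F\le m\}$ has measure at least $1/2\ge\kappa$.

The learner asks $(\psi,t/5)$ and deletes every $y$ for which $F(y)$ is more than $2t/5$ from the answer. The retained values span at most $4t/5$, so one of the two sets is deleted entirely. No element of $gU$ is deleted in this step, because $|F(gu)-F(g)|\le t/5$.

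*The cost.* Such a step costs $25/t^2=100\ell\kappa/\lambda$ and lowers $\ln|V|$ by at least $\kappa$. The values of $\kappa$ sum to at most $L+1$. The total cost is at most $100\ell(L+1)/\lambda=O(L^8M\log(LM))$.

*Correctness.* At the end $|V|<|gU|$, so some $gu$ with $u\in U$ was deleted. This happened in a step of the first kind. Hence $g\in xB_Mu^{-1}\subseteq xB_M^2$ for a listed $x$, and $\|xf-gf\|\le2r(M)$.

Finally, the learner asks $(xf,\varepsilon^2/4)$ for each listed $x$ and outputs the $xf$ with the largest answer. Since $\|xf-gf\|^2=2-2\langle xf,gf\rangle$, its squared error is at most $4r(M)^2+\varepsilon^2$. □

For the converse we need to know that $4L$ rounds of the closure suffice.

**Lemma B.2.** *The blind set lies in a large $(16L^2,1/M)$-self-hiding set.*

*Proof.* By Lemma A.2, some $i<4L$ has $S_i\subseteq S_{i+1}^{4L}$. Then $S_i^{4L}\subseteq S_{i+1}^{16L^2}$. By Eq. (1), $S_{i+1}$ is the required set. □

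The next proposition is the main step of the paper.

**Proposition B.3** (Self-hiding sets give invariant flat priors)**.** *Let $S$ be large and $(k,\lambda)$-self-hiding, with $k\ge2L$. There is an $O(L^{16}k^{10}\lambda)$-flat prior $\nu$ with $\mathrm{TV}(\nu s,\nu)\le1/20$ for every $s\in S$.*

*Proof.* Put
$$N=10^{11}L^7k^4,\qquad\beta=\frac1{4LN}.$$
Let $\pi$ be the prior of Lemma A.3. Let $\mu$ be $p_{S,1}$ conditioned on $S^{2L}$. It is symmetric, supported in $S^k$, and has density at most $e^{L+2}$. Write $\mu_n$ for its $n$-fold convolution.

On $L^2(G)$ define the isometries $R_w\zeta(g)=\zeta(gw^{-1})$ and the operator $P\zeta=\zeta*\mu=\mathbb E_{w\sim\mu}R_w\zeta$. This operator is self-adjoint, compact and positivity preserving.

*From average steps to every step.* For all $\zeta,\zeta'\in L^2(G)$ and $s\in S$,
$$\|R_s\zeta-\zeta\|^2\le12\,\mathbb E_{w\sim\mu}\|R_w\zeta-\zeta'\|^2. \tag{4}$$
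Indeed, for each $w$ the left side equals $\|R_{sw}\zeta-R_w\zeta\|^2$. This is at most $2\|R_{sw}\zeta-\zeta'\|^2+2\|R_w\zeta-\zeta'\|^2$. Integrate against $\min(\mu(w),\mu(sw))$, whose total mass is at least $e^{-1}-0.02\ge1/3$ by Lemma A.1.

*The random walk varies slowly outside a small event.* The numbers $D_n=\int\mu_n\ln\mu_n$ lie in $[0,L+2]$. Since $\mu_{n+1}=\mathbb E_{w\sim\mu}R_w\mu_n$, and relative entropy dominates squared Hellinger distance,
$$D_n-D_{n+1}=\mathbb E_{w\sim\mu}\mathrm{KL}(R_w\mu_n\,\|\,\mu_{n+1})\ge\mathbb E_{w\sim\mu}\|R_w\sqrt{\mu_n}-\sqrt{\mu_{n+1}}\|^2.$$
Fix $1\le n\le N$ at which this is at most $(L+2)/N$. By Eq. (4) and the triangle inequality,
$$\|R_w\sqrt{\mu_n}-\sqrt{\mu_n}\|^2\le15L\,|w|_S^2/N.$$
Let $E=\{g:\mu_n(g)>4(\mu_n*\pi)(g)\}$ and $\eta=\mu_n(E)$. On $E$ we have $\sqrt{\mu_n}-\sqrt{\mu_n*\pi}\ge\sqrt{\mu_n}/2$. Squared Hellinger distance is convex, and $\pi$ is supported on $S^{4Lk}$. Therefore
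$$\eta\le4\,\mathbb E_{w\sim\pi}\|R_w\sqrt{\mu_n}-\sqrt{\mu_n}\|^2\le960L^3k^2/N. \tag{5}$$

*An expanding eigenfunction.* For $\Omega\subseteq G$ of positive measure, let $\theta(\Omega)$ be the supremum of $\langle\zeta,P\zeta\rangle$ over unit vectors $\zeta$ supported in $\Omega$. Call an integer $j$ *attained* when some $\Omega$ has $|\Omega|\le2^{-j}$ and $\theta(\Omega)\ge1-j\beta$. The value $0$ is attained by $G$. The value $2L$ is not, because $\theta(\Omega)\le e^{L+2}|\Omega|$ and $e^{L+2}4^{-L}<1/2$.

Choose an attained $j<2L$ such that $j+1$ is not attained, and a set $\Omega$ attaining $j$. Put $\theta=\theta(\Omega)\ge1-1/(2N)$. By compactness and positivity, a unit vector $\xi\ge0$ supported in $\Omega$ satisfies $P\xi=\theta\xi$ on $\Omega$. It follows that $P\xi\ge\theta\xi$ almost everywhere on $G$.

Let $\nu_0$ be the prior with density $\xi^2$. Let $\Gamma$ be the measure on pairs $(g,gw)$ given by $\xi(g)\xi(gw)\mu(w)\,dg\,dw$, and write $\Gamma(A,A')$ for $\Gamma(A\times A')$. It is symmetric, and both its marginals are $\theta\nu_0$. We claim that every measurable $A$ satisfies
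$$\Gamma(A,A^c)\ge\beta\min(\nu_0(A),\nu_0(A^c)). \tag{6}$$
By symmetry we may assume $|A\cap\Omega|\le2^{-j-1}$. Since $j+1$ is not attained,
$$\Gamma(A,A)=\langle\xi1_A,P(\xi1_A)\rangle\le(\theta-\beta)\nu_0(A).$$
Subtracting this from $\Gamma(A,G)=\theta\nu_0(A)$ proves the claim.

*Squaring the error.* We have $\theta^n\ge1/2$, so $\xi\le2P^n\xi=2\,\xi*\mu_n$. Split $\mu_n$ into its parts outside and inside $E$. For any finite positive measure $m$, the Cauchy–Schwarz inequality gives $(\xi*m)^2\le m(G)\,(\xi^2*m)$. With $q=\nu_0*\mu_n*\pi$, we obtain
$$\nu_0\le8\,\nu_0*(\mu_n1_{E^c})+8\eta\,\nu_0*(\mu_n1_E)\le32q+8\eta\,\nu_0*(\mu_n1_E).$$
The last term has total mass $8\eta^2$. Let $X=\{g:\nu_0(g)>64q(g)\}$ be the *rough set*. Integrating over $X$ gives $\nu_0(X)\le\nu_0(X)/2+8\eta^2$. By Eq. (5) and the choice of $N$,
$$\nu_0(X)\le16\eta^2\le\beta/400. \tag{7}$$

*Queries have small energy outside the rough set.* Let $F(g)=\langle\psi,gf\rangle$ with $\|\psi\|\le1$. If neither $g$ nor $gw$ lies in $X$, then $\xi(g)\xi(gw)\le32(q(g)+q(gw))$. Using the symmetry of $\mu$,
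$$\iint_{X^c\times X^c}(F(g)-F(g'))^2\,d\Gamma\le64\,\mathbb E_{w\sim\mu}\,\alpha(wf-f;q)\le192k^2\lambda. \tag{8}$$
The last step uses $\alpha(\cdot\,;q)\le\alpha(\cdot\,;\pi)$ and Lemma A.3.

*Pruning.* Consider the measurable sets $D\supseteq X$ with
$$\nu_0(D)\le2/3\qquad\text{and}\qquad\Gamma(D,D^c)\le\tfrac\beta4\nu_0(D)+\nu_0(X).$$
The set $X$ is one of them. Each has $\Gamma(D,D^c)\ge\frac\beta2\nu_0(D)$ by Eq. (6). Hence each has $\nu_0(D)\le4\nu_0(X)/\beta\le1/100$, by Eq. (7). The family is closed under increasing countable unions, so it has a member $D$ that is maximal up to $\nu_0$-null sets.

Put $Y=D^c$, and let $\nu$ be $\nu_0$ conditioned on $Y$. Take $A\subseteq Y$ with $0<\nu_0(A)\le\nu_0(Y)/2$. Then $D\cup A$ has measure below $2/3$, so by maximality it violates the second condition. Its boundary is at most $\Gamma(D,D^c)+\Gamma(A,Y\setminus A)$. Therefore
$$\Gamma(A,Y\setminus A)\ge\tfrac\beta4\,\nu_0(A). \tag{9}$$

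*Flatness.* Let $m$ be a median of $F$ under $\nu$, and let $\varphi$ be the positive or the negative part of $F-m$. Put
$$I=\int_Y\varphi^2d\nu_0,\qquad\mathcal E=\iint_{Y\times Y}(\varphi(g)-\varphi(g'))^2d\Gamma.$$
Apply Eq. (9) to the sets $\{g\in Y:\varphi(g)^2>t\}$, integrate over $t>0$, and use the Cauchy–Schwarz inequality:
$$\tfrac\beta4I\le\tfrac12\iint_{Y\times Y}|\varphi(g)^2-\varphi(g')^2|\,d\Gamma\le\sqrt{\mathcal E I}.$$
So $I\le16\mathcal E/\beta^2$. The energies of the two parts sum to at most that of $F$, and $Y\subseteq X^c$. By Eq. (8),
$$\mathrm{Var}_\nu F\le\frac{16\cdot192\,k^2\lambda}{0.99\,\beta^2}=O(L^{16}k^{10}\lambda).$$
The prior $\nu$ does not depend on $\psi$, so it is flat as claimed.

*Invariance.* We have $\mathbb E_{w\sim\mu}\|R_w\xi-\xi\|^2=2(1-\theta)\le1/N$. By Eq. (4), every $s\in S$ has $\mathrm{TV}(\nu_0s,\nu_0)\le\|R_s\xi-\xi\|\le\sqrt{12/N}$. Also $\mathrm{TV}(\nu,\nu_0)\le1/100$. Hence $\mathrm{TV}(\nu s,\nu)\le1/20$. □

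*Proof of Theorem 5.2.* Apply Proposition B.3 to the set of Lemma B.2, with $k=16L^2$. This gives a prior $\nu$ with the stated invariance that is $\lambda_*$-flat, where $\lambda_*=O(L^{36}/M)$.

*The oracle.* It answers $\psi$ by $\mathbb E_{y\sim\nu}\langle\psi,yf\rangle$ whenever that is legal, and by the exact value otherwise. Choose $c$ so that the learner's cost is at most $1/(10\lambda_*)$.

Fix the learner's coins and consider the run in which every answer is the mean. Let $h$ be its output, and let $V$ be the set of $g$ for which all its answers are legal. By Chebyshev's inequality, a query of tolerance $\tau$ excludes measure at most $\lambda_*/\tau^2$. So $\nu(V)\ge9/10$.

*The two conclusions.* For $s\in B_M$, both $g$ and $gs$ lie in $V$ with probability at least $1-\frac1{10}-(\frac1{10}+\frac1{20})=\frac34$. The two runs then coincide.

Now take $s\in B_M$ with $\|sf-f\|=r(M)$, and put $Z_h=\{g:\|h-gf\|<r(M)/2\}$. It cannot contain both $g$ and $gs$. So $2\nu(Z_h)-\frac1{20}\le1$, and for every $h$,
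$$\nu(Z_h)\le21/40. \tag{10}$$
The error is thus below $r(M)/2$ with probability at most $\frac{21}{40}+\frac1{10}=\frac58$. Averaging over the coins preserves both conclusions. □

*Proof of Corollary 5.3.* Here $L=O(n\log n)$. For Boolean $h$, the classification error is $\|h-gf\|^2/4$.

Suppose (1) holds. Run the learner to classification error $\varepsilon^2/16$, so that its error is at most $\varepsilon/2$. Its queries have norm at most one, and its cost is polynomial. If $M=\Lambda_\varepsilon-1\ge1$, then $r(M)>\varepsilon$. By Theorem 5.2 the cost exceeds $cM/L^{36}$, which gives (2).

Suppose (2) holds. With $M=\Lambda_\varepsilon$, Theorem 5.1 outputs a Boolean function of error at most $3\varepsilon$ at polynomial cost. The cost bounds both the number of queries and each $\tau^{-2}$. It remains to bound the query functions. The final queries $xf$ are Boolean. In a step where $\nu$ is not flat, choose $\psi$ to be a top unit eigenvector of the covariance of $yf$, with eigenvalue $\lambda'>\lambda$. Then
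$$\lambda'\psi=\mathbb E_{y\sim\nu}[(F(y)-\mathbb EF)\,yf].$$
Since $yf$ is Boolean and $\mathrm{Var}\,F=\lambda'$, this gives $\|\psi\|_\infty\le\lambda^{-1/2}$. So the bounded query $(\sqrt\lambda\,\psi,\sqrt\lambda\,\tau)$ simulates $(\psi,\tau)$. □

*Proof of Corollary 5.4.* We follow the argument of Abbe & Boix-Adserà (2022), with the prior $\nu$ of Theorem 5.2 in place of Haar measure. Let $\bar f=\mathbb E_\nu gf$, and let $Q_y$ be the law of the training trajectory on the target $y$. At a common parameter $\theta$, the updates for $gf$ and $\bar f$ are Gaussians whose means differ by $\gamma\,\mathbb E_x[(gf-\bar f)(x)\Psi_\theta(x)]$. Applying flatness to each coordinate of $\Psi_\theta$ bounds the $\nu$-average of the squared norm of this difference by $\gamma^2\rho^2\lambda_*$. By the chain rule,
$$\mathbb E_{g\sim\nu}\mathrm{KL}(Q_{\bar f}\,\|\,Q_{gf})\le T\gamma^2\rho^2\lambda_*/(2\sigma^2)\le1/50$$
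for small $c'$. Pinsker's inequality gives $\mathbb E_{g\sim\nu}\mathrm{TV}(Q_{\bar f},Q_{gf})\le1/10$.

The output under $Q_{\bar f}$ is independent of $g$. By Eq. (10), training on $gf$ with $g\sim\nu$ therefore has error below $r(M)/2$ with probability at most $5/8$. By equivariance, this probability is the same for every $g$. □

*Proof of Corollary 5.5.* Let $S\supseteq B_M$ be the set of Lemma B.2. For $k\ge16L^2$ it is $(k,1/M)$-self-hiding. By Lemma A.3, $S^k$ is $(4L,3k^2/M)$-self-hiding, so it lies in $B_{M/(3k^2)}$. This proves (1).

In a finite group every nonempty set is large. Start with $T=\{s\}$, where $s\in B_M$ attains $r(M)$. While $S\not\subseteq T^{4L}$, add to $T$ an element of $S\setminus T^{4L}$. Each addition is a jump, so by Lemma A.2 the final $T$ has at most $4L$ elements. Now $T\subseteq S$ and $S^{16L^2}\subseteq T^{64L^3}$, so $T$ is $(64L^3,1/M)$-self-hiding. For the converse, apply Proposition B.3 with $k=64L^3$ and argue as in the proof of Theorem 5.2. □

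*Proof of Proposition 4.4.* Recall that the leap $\ell$ is the least width at which the Fourier support can be ordered so that each set adds at most that many new coordinates. Let $c_0$ be the least nonzero difference between two Fourier coefficients of $f_n$, counting zero as a coefficient. It does not depend on $n$, and every nonzero coefficient of any $sf_n-f_n$ has magnitude at least $c_0$. Take $\varepsilon<c_0$.

*Lower bound.* Let $J$ be the set of coordinates reached by the greedy closure at width $\ell-1$. Each support set either lies in $J$ or has at least $\ell$ coordinates outside $J$, and some set is of the second kind. Let $H$ be the pointwise stabilizer of $J$. For $s\in H$, the difference $sf_n-f_n$ involves $O(1)$ parities, each with $\Omega(n^\ell)$ images under $H$. So $H$ is $(1,O(n^{-\ell}))$-self-hiding under its uniform prior. For large $n$, some $s\in H$ moves $f_n$, necessarily by at least $c_0$. Hence $\Lambda_\varepsilon=\Omega(n^\ell)$.

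*Upper bound.* Take $M=Cn^\ell$ with $C$ large. Put $J_0=\emptyset$. Let $\mathcal F_i$ be the family of sets with at most $\ell$ coordinates outside $J_i$. Let $J_{i+1}$ be the union of $J_i$ and the support sets in $\mathcal F_i$.

Suppose that every element of $S_i$ preserves $J_i$, as is true for $i=0$. Then each $T\in\mathcal F_i$ has $O(n^\ell)$ images under $S_i^{4L}$. For $s\in S_{i+1}$, Eq. (2) makes the coefficient of $sf_n-f_n$ at $T$ smaller than $c_0$ in magnitude, and hence zero. Since $s\in S_i$ also preserves $\mathcal F_i$, it permutes the support sets in $\mathcal F_i$. So it preserves $J_{i+1}$.

Because the leap is $\ell$, the set $J_a$ contains every relevant coordinate. The same argument at $i=a$ shows that every element of $S_{a+1}$ fixes $f_n$. For large $n$ we have $a+1\le4L$, so $r(M)=0$. □
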